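# Design-Time Auditing of Linked Tables: Minimum Cuts Determine Worst-Case Disclosure up to Schema-Dependent Constants

Claude

*Autonomous unpublished manuscript*

An organization that publishes several marginal tables of a categorical database would like to know in advance how much they can reveal about an unpublished view. Call a cell of that view *disclosed* if the published counts force it to be nonzero. This article shows that, for any suite of $r$ tables, the share of records in disclosed cells is at most $(5+2\log_2 r)\rho$. The index $\rho$ is computed from minimum vertex cuts in the schema and from caps on the frequencies in the confidential view. If the schema is connected and each cap exceeds the uniform frequency by a factor of at least two per attribute, some database attains a share of at least $c\rho$. Here $c>0$ depends on the schema but not on the numbers of categories or the caps. Neither bound requires decomposability. The same methods determine, up to such constants, how many cells can be disclosed and how many individuals can be linked across files. A second structural index gives the size of the counts that are always protected when each published cell is uncertain by $\pm b$.

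(*Confidentiality*; *Linked Tables*; *Disclosure Risk*; *Minimum Cuts*; *Network Models*; *Disclosure Limitation*)

## 1. Introduction

Tables that are harmless one at a time can be revealing together. A data snooper who holds several projections of a database can consider all databases that agree with them, and so obtain bounds on a projection that was withheld. A positive lower bound proves that someone has the corresponding combination of attributes.

Chowdhury et al. (1999) distinguished two ways of auditing this risk. A *structural* audit uses the design of the release and must hold whatever the data turn out to be. A *content-based* audit uses the actual counts. They showed that the structural test derived from Fellegi (1972) can miss disclosures, and gave matrix operators that solve the content-based problem for two linked tables. They concluded that design-time methods cannot deal comprehensively with inference, and they regarded the general likelihood of disclosure as unanswerable. They also urged attention to the cumulative information in whole suites of tables.

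Later work on bounds has been mainly content-based. Dobra and Fienberg (2000) found tight bounds for cells of the full table under decomposable releases. Wald and Globerson (2017) related bounds from tree-structured marginals to flow problems. Beyond decomposability, even testing whether tables are consistent is NP-complete (Irving and Jerrum 1994, Atserias and Kolaitis 2021). The amount that a complicated suite discloses has therefore been measured by integer programming on particular data sets (Abowd et al. 2023, Liu et al. 2025). Reconstruction theorems show that sufficiently rich families of statistics are unsafe (Dinur and Nissim 2003, Kasiviswanathan et al. 2010), but do not evaluate an arbitrary suite.

We ask the quantitative form of the structural question. *Given the design, and upper limits on how concentrated the confidential data are, what share of the records can be disclosed?* Theorem 1 gives an upper bound for every suite. It also gives a matching lower bound, up to a schema-dependent constant, for connected suites and limits that are not too close to uniformity. We know of no earlier characterization of this kind. Its role resembles that of the worst-case bound on the size of a relational join (Atserias et al. 2013).

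**An Example From Health Care Management.** Three registers describe the same patients. The first lists Name with two coded attributes $x,y$. The second lists Insurance Number with $y,z$. The third lists Chart Number with $z,x$. Each code takes the $m=2h+1\ge3$ values $-h,\dots,h$. Suppose there is one patient for each solution of $x+y+z=0$, which gives more than $3m^2/4$ patients.

Any two registers share one code, and each value of that code is held by several patients. A pairwise audit therefore links nobody. However, the three registers together determine the sum of $(x+y+z)^2$ over all records, because each term of the expanded square involves at most two codes. This sum is zero. The snooper deduces that every record satisfies $x+y+z=0$, and links every patient.

Here the number of people exposed has the order $m^2$ of the smallest cut between two identifiers. We show that a sum of squares reaches the cut bound in every schema, and that no inference from the tables does essentially better.

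Section 2 states the main theorem, and §§3 and 4 prove it. Sections 5 and 6 treat sums of cells and masked tables. Section 7 compares the two kinds of audit.

## 2. A Structural Measure of Disclosure Risk

Let $V$ be a set of $n$ attributes, where attribute $v$ has $d_v\ge2$ categories. For $U\subseteq V$, let $X_U$ be the set of category combinations on $U$, and put $d(U)=\prod_{v\in U}d_v$, with $d(\emptyset)=1$. A *database* is a nonnegative integer table $T$ on $X_V$ with $N\ge1$ records. For any table $\mu$, write $\mu_U$ for its margin on $U$ and $\|\mu_U\|$ for the largest entry of that margin.

A *suite* is a list $H=(C_1,\dots,C_r)$ of nonempty subsets of $V$, called views, whose union is $V$. The margins $T_{C_i}$ are released. The *schema graph* $G$ joins two attributes when some view contains both. The suite is *linked* if $G$ is connected. The *confidential view* is any nonempty $S\subseteq V$.

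**Definition 1.** A table $T'$ is *consistent* with $T$ if $T'_{C_i}=T_{C_i}$ for all $i$. A cell $s\in X_S$ is *disclosed* if $T'_S(s)>0$ for every consistent database $T'$. The *risk* of $T$ is the share of its records that lie in disclosed cells.

This is the positive-lower-bound criterion of Chowdhury et al. (1999). It covers, in particular, every nonzero cell whose value can be deduced exactly.

Some assumption about the data is needed, since a database of identical records has risk one. We assume only that specified frequencies are not too large.

**Definition 2.** A system of *caps* consists of a family $\mathcal U$ of subsets of $S$ and positive numbers $p_U$ for $U\in\mathcal U$. We always include $\emptyset\in\mathcal U$, with $p_\emptyset=1$. A database *obeys* the caps if $\|T_U\|\le p_UN$ for all $U\in\mathcal U$.

**Definition 3.** A *cut* between $C,U\subseteq V$ is a set $Z\subseteq V$ that meets every path of $G$ from $C$ to $U$, including paths of one vertex. It may contain attributes of $C$ or $U$. Let $\kappa(C,U)$ be the least value of $d(Z)$ over such cuts. The *cut index* is

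$$\rho=\sum_{i=1}^r\rho_i,\qquad \rho_i=\min_{U\in\mathcal U}\ \kappa(C_i,U)\,p_U .$$

Throughout, $\gamma=5+2\log_2r$. The symbol $c_H$ denotes a positive constant that depends only on $H$. Its value may change between statements.

**Theorem 1.**

(a) *For every suite, confidential view and system of caps, every database $T$ that obeys the caps has risk at most $\gamma\rho$. Moreover, there is a single consistent database $T'$ such that at most $\gamma\rho N$ records of $T$ lie in confidential cells occupied by $T'$.*

(b) *Suppose the suite is linked and $p_U\ge 2^{|U|}/d(U)$ for all $U\in\mathcal U$. Then some database obeying the caps has risk at least $c_H\rho$. Indeed, at least this share of its records lie in confidential cells whose linear programming upper and lower bounds coincide.*

Part (a) holds against a snooper with unlimited computing power who uses integrality. Part (b) needs only linear programming.

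Neither hypothesis of (b) can simply be dropped. Two one-way tables disclose no joint cell if no category holds more than half the records. Likewise, a perfectly uniform three-way table has no cell disclosed by two of its two-way margins.

**Computing the Index.** Each $\kappa(C_i,U)$ is a minimum vertex cut with weights $\log d_v$. Thus $\rho$ requires $r|\mathcal U|$ maximum-flow computations on a network with $O(n)$ nodes. The records play no part.

Merging views can only help the snooper, so (a) may also be applied after merging. Suppose any number of administrative tables involve Patient, any number of clinical tables involve Treatment, and the two groups share only an attribute Clinic with $J$ categories. Merging each group into one view bounds the risk for the Patient-Treatment view by

$$7J\,(p_{\rm Patient}+p_{\rm Treatment}),$$

however the tables overlap within each group.

## 3. Upper Bounds: Cuts and Alternative Databases

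We divide the suite into groups with small boundaries, concentrate the boundary attributes on few cells, and then reattach the other attributes at random.

For $F\subseteq[r]=\{1,\dots,r\}$, put $V(F)=\bigcup_{j\in F}C_j$ and

$$\partial(F,U)=V(F)\cap\bigl(V([r]\setminus F)\cup U\bigr).$$

The first lemma uses the familiar uncrossing of cuts (cf. Gomory and Hu 1961).

**Lemma 1.** *For any $U_1,\dots,U_r\subseteq V$, there are disjoint, possibly empty sets $F_1,\dots,F_r$ with union $[r]$ such that $d(\partial(F_i,U_i))\le\kappa(C_i,U_i)$ for all $i$.*

**Proof.** Let $Z$ be a minimum cut between $C_i$ and $U_i$. Let $R$ be the set of attributes reachable from $C_i\setminus Z$ in $G-Z$. Start with
$$F_i=\{i\}\cup\{j:C_j\cap R\ne\emptyset\}.$$
Then $V(F_i)\subseteq R\cup Z$, while $R$ meets neither $U_i$ nor any view outside $F_i$. Hence $\partial(F_i,U_i)\subseteq Z$. These sets cover $[r]$ and satisfy the bounds, but they may overlap.

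For any $F,F',U,U'$, we claim that

$$d(\partial(F\setminus F',U))\;d(\partial(F'\setminus F,U'))\le d(\partial(F,U))\;d(\partial(F',U')).\tag{1}$$

Count the occurrences of an attribute $v$ on each side.

- If $v$ lies in both $V(F\setminus F')$ and $V(F'\setminus F)$, it occurs twice on the right.
- If it lies in neither, it does not occur on the left.
- Suppose it lies only in $V(F\setminus F')$ and occurs on the left, necessarily once. If it belongs to $U$ or to a view outside $F$, it lies in $\partial(F,U)$. Otherwise it belongs to a view in $F\cap F'$, and so lies in $\partial(F',U')$.

The remaining case is symmetric, which proves (1).

Whenever $F_i$ and $F_j$ overlap, (1) lets us remove their intersection from one of them without increasing $d$ of its boundary. This preserves the union and decreases $\sum_i|F_i|$. Repeating the step makes the sets disjoint. □

The next lemma is the counting argument of Eisenbrand and Shmonin (2006). Atserias and Kolaitis (2021) have previously applied their result to consistent tables.

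**Lemma 2.** *Given a database on attributes $W$ and sets $Z_1,\dots,Z_r\subseteq W$, put $M=\sum_i d(Z_i)$. Some database on $W$ has the same margins on every $Z_i$ and at most $(\gamma-1)M$ occupied cells.*

**Proof.** Take the lexicographically least database with these margins, and let it have $k$ occupied cells. The indicator tables of distinct sets of occupied cells have distinct margins. Otherwise their difference could be either added or subtracted, and one of the results would be lexicographically smaller.

The concatenated margins of such an indicator form a nonnegative integer vector of length $M$ with sum at most $rk$. Hence $2^k\le\binom{rk+M}{M}$. With $u=k/M$, this gives $2^u\le e(ru+1)$.

At $u=2\log_2(4r)=\gamma-1$ the inequality fails, because $u\le4r$ and $16r^2>e(4r^2+1)$. Since $2^u/(ru+1)$ increases for $u\ge2$, it also fails for all larger $u$. □

**A Family of Consistent Databases.** Fix $T$ and $U_1,\dots,U_r\subseteq S$. Take the sets $F_i$ from Lemma 1 and put

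$$Z_i=\partial(F_i,U_i),\qquad Y_i=V(F_i)\setminus Z_i,\qquad W=\bigcup_iZ_i .$$

The set $Y_i$ is disjoint from $U_i$ and from every $V(F_j)$ with $j\ne i$. Thus $W,Y_1,\dots,Y_r$ partition $V$.

Apply Lemma 2 to $T_W$. List the $N$ resulting records as $w_1,\dots,w_N$, with equal records consecutive. They form at most $(\gamma-1)\sum_id(Z_i)$ *blocks* of equal records.

For each $i$ and each occupied $z\in X_{Z_i}$, define two objects:

- the *group* $P(i,z)$, the set of positions $t$ at which $w_t$ restricts to $z$;
- the *stock* of $(i,z)$, the multiset of $Y_i$-values of the records of $T$ that restrict to $z$.

Both have $T_{Z_i}(z)$ members.

**Observation 1.** Deal each stock to its group, one item per position, in any way. The completed records form a database with the same margin as $T$ on every $V(F_i)$. This database is therefore consistent with $T$.

**Proposition 1.** *Let $T$ be a database, $\mu$ any nonnegative table on $X_S$, and $U_1,\dots,U_r\subseteq S$. Some consistent database $T'$ satisfies*

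$$\sum_{s:\,T'_S(s)>0}\mu(s)\ \le\ \gamma\sum_{i=1}^r\kappa(C_i,U_i)\,\|\mu_{U_i}\|.$$

**Proof.** The *label* of an item in the stock of $(i,z)$ is its restriction to $Y_i\cap S$. Order each stock so that equal labels are consecutive, and call the first item with each label a *leader*. Apply a uniformly random cyclic shift to the stock, and deal it to the positions of its group in increasing order. Use independent shifts for different stocks.

Suppose position $t$ does not begin a block and receives no leader. Then $t-1$ immediately precedes $t$ in each of its groups, and receives an item with the same label from each stock. The two records therefore fall in the same confidential cell. It follows that every occupied confidential cell occurs at a position that begins a block or receives a leader.

Every entry of $\mu$ is at most $\min_i\|\mu_{U_i}\|$. The cells at the beginnings of blocks thus have total weight at most

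$$(\gamma-1)\sum_id(Z_i)\|\mu_{U_i}\|.$$

Now fix $(i,z)$ and condition on the shifts of all stocks $(j,z')$ with $j\ne i$. This fixes the value $o_t$ of every record $t$ on $S\setminus Y_i$. Each leader of $(i,z)$ lands uniformly in $P(i,z)$. Summing over the labels $\eta$ of this stock, the expected weight of the cells that receive its leaders is

$$\frac1{|P(i,z)|}\sum_{t\in P(i,z)}\sum_\eta\mu(o_t,\eta)\ \le\ \|\mu_{S\setminus Y_i}\|\ \le\ \|\mu_{U_i}\|.$$

The last step uses $U_i\subseteq S\setminus Y_i$. There are at most $d(Z_i)$ values of $z$, so the expected total weight is at most $\gamma\sum_id(Z_i)\|\mu_{U_i}\|$. Some choice of shifts does at least this well, and $d(Z_i)\le\kappa(C_i,U_i)$. □

**Proof of Theorem 1(a).** Take $\mu=T_S/N$ and let $U_i$ attain the minimum defining $\rho_i$. Proposition 1 gives the database $T'$. Every disclosed cell is occupied in $T'$. □

## 4. Lower Bounds: Networks and Rigid Databases

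Copying values along disjoint paths carries information from a view $C$ to one set $U$. Theorem 1(b) requires more: a single database must reach the cut bound for all sets $U$ at once, although their paths compete for the same attributes. We obtain one by treating the schema as a resistor network and taking its equilibrium potentials as records.

**Definition 4.** A nonempty set $\Phi\subseteq X_V$ is *rigid* if each nonnegative table supported on $\Phi$ is the only nonnegative real table with its released margins.

**Proposition 2.** *For every suite $H$, all numbers of categories $d_v\ge1$, and every view $C$ of $H$, there is a rigid set $\Phi$ with the following property. For every $U\subseteq V$, no cell of $X_U$ contains more than a share $1/(c_H\,\kappa(C,U))$ of $\Phi$.*

The proof draws on three earlier ideas. Certifying uniqueness by a sum of functions of the margins comes from discrete tomography (Fishburn et al. 1991). Quadratic certificates were used for tensors by Strassen (1987), whose construction underlies the example in §1. Vrana and Christandl (2017) extended that construction to reach the global edge connectivity of a hypergraph. Finally, the relation between generic ranks and disjoint paths is known for Gaussian graphical models (Sullivant et al. 2010). The additional step here is to subtract the minimum energy, which can be read from the view $C$. This lets every $U$ reach its own cut value in the same rigid set.

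**Proof.** For $a\in\mathbb R_{\ge0}^V$, let $\lambda_a(U)$ be the minimum of $\sum_{v\in Z}a_v$ over cuts $Z$ between $C$ and $U$. In Steps 1–3, $a$ is a fixed integer vector.

*Step 1: The network.* Replace each attribute $v$ by $a_v$ nodes. Join two distinct nodes when their attributes lie in a common view. Write $\hat U$ for the nodes belonging to $U$.

Suppose a set of nodes separates $\hat C$ from $\hat U$. The attributes that have no node outside this set form a cut between $C$ and $U$, because a path avoiding them would lift to the network. So the set has at least $\lambda_a(U)$ nodes. By Menger's theorem there are $\lambda_a(U)$ disjoint paths from $\hat C$ to $\hat U$. We may assume that each meets $\hat C$ only at its first node.

For a real vector $\xi$ on the nodes, define the energy

$$E(\xi)=\sum_{\text{edges }uu'}g_{uu'}(\xi_u-\xi_{u'})^2+\sum_{u\notin\hat C}h_u\xi_u^2 .$$

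Call the nodes outside $\hat C$ interior. Whenever the interior block of this quadratic form is positive definite, $E$ has a unique minimizer subject to $\xi_{\hat C}=\beta$. The minimizer is $L\beta$, where the entries of the matrix $L$ are rational functions of $(g,h)$.

*Step 2: One choice of weights serves every $U$.* Fix $U$ and its disjoint paths. Put $g=1$ on the path edges and $g=0$ elsewhere. Put $h=0$ on the paths and $h=1$ on the other interior nodes. The interior block is positive definite, since $\beta=0$ and $E(\xi)=0$ force $\xi=0$. The minimizer is constant along each path. Hence the submatrix of $L$ with rows at the last nodes of the paths and columns at their first nodes is the identity.

The determinant of this submatrix is therefore a nonzero rational function of $(g,h)$. There are finitely many sets $U$, so we can choose positive integers $g,h$ at which none of these determinants vanishes. Fix this choice. The interior block is positive definite, $L$ is rational, and for every $U$ the rows of $L$ indexed by $\hat U$ have rank at least $\lambda_a(U)$.

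Define

$$Q(\xi)=E(\xi)-E(L\xi_{\hat C}).\tag{2}$$

Then $Q\ge0$, with equality exactly when $\xi=L\xi_{\hat C}$. Each term of $E(\xi)$ involves the nodes of a single view, and the subtracted term involves only those of $C$. Thus $Q$ is a sum of functions of single views.

*Step 3: Finitely many categories.* Choose a positive integer $D$ such that $DL$ is integral. Let $A\ge1$ bound the absolute row sums of $DL$. For real $q\ge1$, put $\ell=\max(1,\lfloor q/A\rfloor)$, so that $\ell\ge q/(2A)$. Define

$$\Phi(a,q)=\bigl\{DL\beta:\ \beta\in\{0,\dots,\ell-1\}^{\hat C}\bigr\}.$$

Each coordinate takes at most $A(\ell-1)+1\le q$ values. Regard the vector of values on the nodes of $v$ as a category of $v$. At most $q^{a_v}$ categories are used. Among all records formed from the used categories, $Q$ vanishes exactly on $\Phi(a,q)$. Distinct members of $\Phi(a,q)$ differ on $C$.

Prescribing a cell of $U$ imposes a linear system of rank at least $\lambda_a(U)$ on $\beta$. Some $\lambda_a(U)$ coordinates of $\beta$ are then determined by the others. The cell therefore contains at most a share

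$$\ell^{-\lambda_a(U)}\le K_a\,q^{-\lambda_a(U)}\tag{3}$$

of $\Phi(a,q)$, where $K_a=(2A)^{\sum_va_v}$ does not depend on $q$.

*Step 4: Arbitrary numbers of categories.* For each linear ordering of the subsets of $V$, consider the vectors $a\ge0$ for which $\sum_{v\in Z}a_v$ is nondecreasing along the ordering. These form finitely many rational polyhedral cones, which cover the nonnegative orthant. On each cone every map $a\mapsto\lambda_a(U)$ is linear, because the first cut in the ordering attains the minimum. Fix a finite set of integer generators for each cone.

Write $(\log d_v)_{v\in V}=\sum_k(\log q_k)\,a^k$, where the $a^k$ generate one cone and $q_k\ge1$. Then

$$d_v=\prod_kq_k^{a^k_v},\qquad \kappa(C,U)=\prod_kq_k^{\lambda_{a^k}(U)} .$$

Let $\Phi=\prod_k\Phi(a^k,q_k)$, where the category of $v$ is the tuple of its categories in the factors. This uses at most $d_v$ categories. Shares multiply, so by (3) each cell of $U$ contains at most a share $\bigl(\prod_kK_{a^k}\bigr)/\kappa(C,U)$. There are finitely many cones and views, so the numerator is bounded in terms of $H$.

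*Step 5: Rigidity.* Let $Q$ now be the sum of the functions (2) over the factors. Let $T$ be supported on $\Phi$, and let $T'\ge0$ be consistent with it. Every attribute occurs in a view, so $T'$ involves only used categories. Since $Q$ is a sum of functions of single views,

$$\sum_xT'(x)Q(x)=\sum_xT(x)Q(x)=0 .$$

Hence $T'$ is supported on $\Phi$. Members of $\Phi$ are distinguished by their values on $C$, and $T'_C=T_C$. Therefore $T'=T$. □

**Proof of Theorem 1(b).** Choose $i$ with $\rho_i\ge\rho/r$, and note that $\rho_i\le1$. Call $\lfloor d_v/2\rfloor$ categories of each attribute *inner* and the rest *outer*. Apply Proposition 2 to $C_i$ and the inner categories. Since $\lfloor d_v/2\rfloor\ge d_v/3$, we obtain a rigid set $\Phi$ whose shares on each $U$ are at most $1/(c\,\kappa(C_i,U))$. Here $\kappa$ refers to the original sizes, and $c\in(0,1]$ depends only on $H$.

Choose a rational $\alpha\in[c\rho_i/2,\ c\rho_i]$. Let $T$ spread a share $\alpha$ of its records uniformly over $\Phi$, and the rest uniformly over the cells whose categories are all outer. Take $N$ so that all counts are integers.

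For nonempty $U\in\mathcal U$, each cell of $X_U$ receives records from at most one of the two parts. An inner cell has share at most $\rho_i/\kappa(C_i,U)\le p_U$. An outer cell has share at most $2^{|U|}/d(U)\le p_U$. So $T$ obeys the caps.

No occupied released cell mixes inner and outer categories. Because $G$ is connected, every occupied cell of a consistent nonnegative real table is wholly inner or wholly outer. The inner part of that table thus has the same released margins as the inner part of $T$, and equals it by rigidity. All inner confidential cells are therefore determined exactly. They hold a share $\alpha\ge c\rho/(2r)$ of the records. □

**Likelihood of Disclosure.** Chowdhury et al. (1999) studied the probability that a cell is disclosed under two particular models. We can give the worst case over all *symmetric* models, meaning distributions on databases that are invariant under relabeling the categories of each attribute.

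**Corollary 1.** *For any suite and confidential view, put $\kappa^*=\sum_i\kappa(C_i,S)$. The largest number of disclosed cells in a database lies between $c_H\kappa^*$ and $\gamma\kappa^*$. The largest probability that a given cell is disclosed, over all symmetric models, lies between $c_H\kappa^*/d(S)$ and $\gamma\kappa^*/d(S)$.*

**Proof.** For the upper bound, apply Proposition 1 with every $U_i=S$ and with $\mu$ the indicator of the disclosed cells. For the lower bound, apply Proposition 2 to a view maximizing $\kappa(C_i,S)$, and put one record at each member of $\Phi$.

Under a symmetric model, the probability for a given cell equals the expected number of disclosed cells divided by $d(S)$. Randomly relabeling an extremal database gives a symmetric model attaining the maximum. □

**Record Linkage.** Call the attributes of $S$ *identifiers* if no two records agree on any one of them. A disclosed cell then links all the identifiers of one individual.

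**Corollary 2.** *For any suite and any $S$ with $|S|\ge2$, let $\sigma$ be the minimum of $\kappa(\{u\},\{v\})$ over distinct $u,v\in S$. Among databases in which the attributes of $S$ are identifiers, the largest number of linked individuals lies between $c_H\sigma$ and $\gamma r\sigma$.*

**Proof.** Let $Z$ be a cut between $u$ and $v$ that attains $\sigma$. Each view is a clique of $G$, so $Z$ separates it from at least one of $u$ and $v$. Choose $U_i=\{u\}$ or $U_i=\{v\}$ accordingly. Proposition 1 with $\mu=T_S$ gives the upper bound, since $\|\mu_{U_i}\|=1$.

For the lower bound, take a view $C$ containing an attribute of $S$. Then $\kappa(C,\{v\})\ge\sigma$ for every $v\in S$. In the set $\Phi$ of Proposition 2, each record agrees on some attribute of $S$ with at most $|S||\Phi|/(c_H\sigma)$ records, itself included. Greedy selection gives at least $c_H\sigma/|S|$ records with no such agreements. By rigidity, the database formed by these records is determined by its released margins. □

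When every view carries an identifier of its own, the lower half of Corollary 2 is essentially a translation of the construction of Vrana and Christandl (2017).

## 5. Disclosure Detection for Sums of Cells

A snooper may be content to prove that a patient received some treatment from a sensitive class. A sum of cells can have a positive lower bound although none of its terms does, so this case needs its own argument.

A *box* is a set $B=\prod_{v\in S}B_v$ of confidential cells. It is *disclosed* if every consistent database has a record in it. For nonnegative weights $\nu$ on boxes, which may overlap, define

$$\|\nu\|_U=\max_{u\in X_U}\ \nu\{B:\ u_v\in B_v\text{ for all }v\in U\}.$$

This quantity cannot increase when $U$ grows.

**Proposition 3.** *For any suite, database and sets $U_1,\dots,U_r\subseteq S$, the disclosed boxes have total weight at most $9\gamma\sum_i\kappa(C_i,U_i)\|\nu\|_{U_i}$.*

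**Proof.** Use the positions and stocks of §3. Form a random record $x_t$ from $w_t$ by drawing one item uniformly and independently from each stock of position $t$. Let $\pi_t(B)$ be the probability that $x_t$ falls in $B$. Let $\pi_{i,z}(B)$ be the probability that $x_t$ meets the conditions of $B$ on $S\setminus Y_i$, averaged over $t\in P(i,z)$.

We claim that $B$ is not disclosed if

$$\pi_t(B)<\tfrac19\ \text{ for all }t,\qquad \pi_{i,z}(B)\le\tfrac16\ \text{ for all }(i,z).\tag{4}$$

Call an item *blocking* if it violates a condition of $B$. By Observation 1, it suffices to deal a blocking item to every position $t$ for which $w_t$ does not already violate a condition. For such a position, let $f_{ti}$ be the share of blocking items in its $i$th stock, and put $a_{ti}=\min(f_{ti},1/2)$. We first allocate the blocking items fractionally.

If $\sum_ia_{ti}\ge1$, position $t$ claims the amount $a_{ti}$ from its $i$th stock, for each $i$.

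Otherwise some $f_{ti}$ exceeds $2/3$. Indeed, $1-f\ge9^{-\min(f,1/2)}$ for $0\le f\le2/3$, so the contrary would give $\pi_t(B)=\prod_i(1-f_{ti})>1/9$. Position $t$ then claims one whole item from that stock and nothing from the others. In this case $\sum_{j\ne i}f_{tj}<1/2$. Hence $x_t$ meets the conditions on $S\setminus Y_i$ with probability above $1/2$.

By (4), at most a third of the positions in any group claim a whole item from its stock. Consider a stock with blocking share $f$. If $f\le2/3$, every claim on it is at most $f$. If $f>2/3$, the average claim is at most $\frac13+\frac23\cdot\frac12=\frac23$. The fractional allocation is therefore feasible. By integrality of the transportation problem, every position in need can be given a blocking item of its own. Dealing the remaining items arbitrarily proves the claim.

Finally,

$$\sum_B\nu(B)\pi_t(B)\le\|\nu\|_S\le\min_i\|\nu\|_{U_i},\qquad \sum_B\nu(B)\pi_{i,z}(B)\le\|\nu\|_{S\setminus Y_i}\le\|\nu\|_{U_i}.$$

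The function $\pi_t$ depends only on the block containing $t$. By Markov's inequality, the boxes violating (4) have weight at most $(9(\gamma-1)+6)\sum_id(Z_i)\|\nu\|_{U_i}$. □

## 6. Disclosure Limitation

Masking replaces the snooper's equations by inequalities. For an integer $b\ge1$, call $T'$ *$b$-consistent* with $T$ if each released cell differs between them by at most $b$.

No fixed $b$ removes the worst case of Theorem 1(b). Multiply its database by an integer $M$, and let $s$ be an occupied inner confidential cell. Suppose that, for arbitrarily large $M$, some $b$-consistent nonnegative table vanished at $s$. Dividing by $M$ and passing to a convergent subsequence would give a consistent real table vanishing at $s$, which is impossible.

Masking does protect small counts, and the design determines how small. Assume that no view contains $S$. Call a partition $\mathcal P$ of $[r]$ *admissible* if no part $F$ has $S\subseteq V(F)$. The partition into singletons is admissible, and every admissible partition has at least two parts. Define

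$$\theta=\max_{\mathcal P\text{ admissible}}\ \ \min_{F\in\mathcal P,\ j\notin F}\ d\bigl(C_j\setminus V(F)\bigr).$$

**Theorem 2.** *Suppose that no view contains $S$ and that every view has at most $k$ attributes.*

(a) *If $T_S(s)\le b\theta/(2^kr^2)$, some database that is $b$-consistent with $T$ has no record in $s$.*

(b) *Some database has $T_S(s)=2rb\theta$, while every nonnegative real table that is $b$-consistent with it is positive at $s$.*

**Proof.** (a) Fix a partition attaining $\theta$, and let $m=T_S(s)$, which we may assume is positive. Remove the $m$ records in $s$. For each removed record $x$ and each part $F$, insert a record that agrees with $x$ on $V(F)$ and differs from $x$ on every other attribute. It lies outside $s$, by admissibility. It restores the contribution of $x$ to the views in $F$, and adds one unit of surplus to each other view.

Insert these records one at a time, and call a released cell *full* when its surplus is $b$. Each view has fewer than $rm/b$ full cells. Choose the free categories of the next record uniformly among those allowed. In a view $j\notin F$, the record is then uniform over

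$$\prod_{v\in C_j\setminus V(F)}(d_v-1)\ge\theta/2^k$$

cells. The probability that it adds surplus to some full cell is less than $2^kr^2m/(b\theta)\le1$. A choice that keeps every surplus at most $b$ therefore always exists.

(b) Let $T$ consist of $m=2rb\theta$ copies of one record $x$ in $s$. Let $T'\ge0$ be $b$-consistent with it. Write $m(F)$ for the mass of $T'$ that agrees with $x$ on $V(F)$.

Start from the partition into singletons. While the partition is admissible, there are a part $F$ and an index $j\notin F$ with $d(C_j\setminus V(F))\le\theta$. Merge $F$ with the part $F'$ containing $j$. We show by induction that every part satisfies

$$m(F)\ge m-(2|F|-1)b\theta .\tag{5}$$

This holds for singletons. In a merge, the mass that agrees with $x$ on $V(F)$ but not on $C_j$ lies in at most $\theta-1$ cells of view $j$, each with true count zero. It is thus at most $b(\theta-1)$. The mass that agrees with $x$ on $C_j$ but not on $V(F')$ is at most $m+b-m(F')$. Hence

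$$m(F\cup F')\ge m(F)+m(F')-m-b\theta,$$

which gives (5). The process ends with a part $F$ such that $S\subseteq V(F)$. Then $T'_S(s)\ge m(F)\ge b\theta>0$. □

For Patient-Doctor and Doctor-Treatment tables with $I$ patients and $K$ treatments, $\theta=\min(I,K)$. A small tolerance in the released cells can thus protect much larger Patient-Treatment counts. Part (a) requires slack $b$ above each true count, which conventional rounding does not always leave.

## 7. The Relative Merits of Structural and Content-Based Audits

The structural audit is inexpensive and applies to every suite. Its guarantee remains valid as the data change, provided the caps continue to hold. It also covers a snooper who keeps $\tau$ successive releases of a database to which records are only added. In that case, include the period of insertion as an attribute of every view. Adding this attribute to each cut shows that $\rho$ grows by a factor of at most $\tau$.

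A content-based audit is still needed to identify the disclosed cells of a particular database. A large cut index shows, under the hypotheses of Theorem 1(b), that some permitted database is vulnerable. Typical databases may be much safer. Moreover, the constant $c_H$ supplied by our proof may be very small, so the lower bounds are most informative for a fixed schema with many categories.

The guarantees concern certain inference that a cell or box is occupied. They do not limit the discovery of empty cells, or inference that uses prior probabilities or outside knowledge. In particular, the alternative databases of §3 need not obey caps on unreleased margins. They do obey every cap on a set of attributes contained in a released view.

## 8. Conclusions

The design of a release does not decide whether a given database suffers a disclosure, as Chowdhury et al. (1999) observed. It does limit how much can be disclosed. For every suite, the share of records at risk is at most $\gamma$ times the cut index. For linked suites with caps as in Theorem 1(b), no audit based only on the design and the caps can improve this bound by more than a schema-dependent factor.

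Two questions remain open. One is the best dependence of $c_H$ on the schema, which matters when there are many attributes with few categories each. The other is the worst-case risk when the administrator also knows that the released tables are sparse.

## References

Abowd, J. M., et al. 2023. The 2010 Census confidentiality protections failed, here's how and why. Working paper, National Bureau of Economic Research.

Atserias, A., M. Grohe, D. Marx. 2013. Size bounds and query plans for relational joins. *SIAM J. Comput.* **42** 1737–1767.

Atserias, A., P. G. Kolaitis. 2021. Structure and complexity of bag consistency. *Proc. ACM Sympos. Principles of Database Systems*. arXiv:2012.12126.

Chowdhury, S. D., G. T. Duncan, R. Krishnan, S. F. Roehrig, S. Mukherjee. 1999. Disclosure detection in multivariate categorical databases: Auditing confidentiality protection through two new matrix operators. *Management Sci.* **45** 1710–1723.

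Dinur, I., K. Nissim. 2003. Revealing information while preserving privacy. *Proc. ACM Sympos. Principles of Database Systems* 202–210.

Dobra, A., S. E. Fienberg. 2000. Bounds for cell entries in contingency tables given marginal totals and decomposable graphs. *Proc. Natl. Acad. Sci. USA* **97** 11885–11892.

Eisenbrand, F., G. Shmonin. 2006. Carathéodory bounds for integer cones. *Oper. Res. Lett.* **34** 564–568.

Fellegi, I. P. 1972. On the question of statistical confidentiality. *J. Amer. Statist. Assoc.* **67** 7–18.

Fishburn, P. C., J. C. Lagarias, J. A. Reeds, L. A. Shepp. 1991. Sets uniquely determined by projections on axes II: Discrete case. *Discrete Math.* **91** 149–159.

Gomory, R. E., T. C. Hu. 1961. Multi-terminal network flows. *J. Soc. Indust. Appl. Math.* **9** 551–570.

Irving, R. W., M. R. Jerrum. 1994. Three-dimensional statistical data security problems. *SIAM J. Comput.* **23** 170–184.

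Kasiviswanathan, S. P., M. Rudelson, A. Smith, J. Ullman. 2010. The price of privately releasing contingency tables and the spectra of random matrices with correlated rows. *Proc. ACM Sympos. Theory of Computing* 775–784.

Liu, T., E. Xiao, A. Smith, P. Thaker, Z. S. Wu. 2025. Generate-then-verify: Reconstructing data from limited published statistics. arXiv:2504.21199.

Strassen, V. 1987. Relative bilinear complexity and matrix multiplication. *J. Reine Angew. Math.* **375/376** 406–443.

Sullivant, S., K. Talaska, J. Draisma. 2010. Trek separation for Gaussian graphical models. *Ann. Statist.* **38** 1665–1685.

Vrana, P., M. Christandl. 2017. Entanglement distillation from Greenberger–Horne–Zeilinger shares. *Comm. Math. Phys.* **352** 621–627.

Wald, Y., A. Globerson. 2017. Robust conditional probabilities. *Advances in Neural Information Processing Systems* **30**. arXiv:1708.02406.
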